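# Singular Error Values and Training Datasets of Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Restricted to a plane in parameter space, the error function of a polynomial neural network has finitely many singular level curves. We ask how much the corresponding error values remember, and prove two results. First, for a wide network and a generic plane, this unordered set of numbers determines the whole cross-section of the loss landscape up to affine coordinates. This rests on a Torelli-type theorem: a generic polynomial of degree at least 6 in two variables is determined by its critical values. Second, once the plane is known, the same numbers determine every input and label of the training dataset, up to a sharp sample size that grows exponentially with the depth.

## 1. Introduction

The loss landscape of a neural network has too many dimensions to be inspected directly, so it is often examined on a random plane (Li et al., 2018). For networks with a monomial activation function, Pollaci (2023) compressed such a cross-section further. The level sets of the restricted error function are complex plane curves, and one keeps only the finite set $S_{\mathcal T}$ of error values at which the curve is singular. For networks with one input and one hidden layer, Pollaci showed that the asymptotics of $S_{\mathcal T}$, as the training dataset $\mathcal T$ is translated to infinity, reveal whether the target function is representable.

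We fix the dataset and ask the inverse question: *how much is lost in passing from $\mathcal T$ to $S_{\mathcal T}$?*

The set $S_{\mathcal T}$ records the heights of the critical points and forgets their positions. On a line this loses a great deal: a generic set of $d-1$ numbers is the set of critical values of $d^{d-3}$ affinely inequivalent polynomials of degree $d$ (Looijenga, 1974). Our first result says that on a plane only the coordinates are lost.

**Theorem 1.1.** *Suppose that the hidden layers are wide enough and that four of the training inputs are suitably independent. For a generic plane, $S_{\mathcal T}$ determines the cross-section of the loss landscape up to an affine change of coordinates.*

The precise statement is Theorem 3.2. It requires no knowledge of the plane, and it follows from a theorem about polynomials that is independent of neural networks (Theorem 3.1).

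Our second result goes back to the data. Consider a network with $p$ inputs, $l$ hidden layers and activation $t\mapsto t^r$, and put $D=1+r+\dots+r^l$.

**Theorem 1.2.** *Let $p\ge4$, and suppose that the network is deep and wide enough. Let $\mathcal T$ be a generic dataset of $N\ge4$ samples, and let the plane be generic and known.*

1. *If $N(p+1)<(D+1)(2D+1)-6$, then $S_{\mathcal T}$ determines $\mathcal T$ among datasets of size $N$, up to the sign symmetry of the network.*
2. *If $N(p+1)>(D+1)(2D+1)-6$, then infinitely many datasets share the set $S_{\mathcal T}$.*

The recovery theorem (Theorem 4.3) gives explicit bounds on depth and width. In part 1, it also allows arbitrary labels and replaces genericity of the inputs by a rank condition. For bias-free networks with two inputs, we show that $S_{\mathcal T}$ determines the entire loss landscape however large the dataset is, and hence decides representability (Theorem 4.6).

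### 1.1. Overview

Section 2 fixes the notation. Section 3 recovers the cross-section, and Section 4 recovers the dataset. Sections 5 and 6 discuss earlier work and limitations. The main proofs are sketched after the statements, and all proofs are given in full in Appendices A, B and C.

## 2. Neural Networks

### 2.1. Polynomial Neural Networks

We follow the conventions of Pollaci (2023). Let $r\ge2$ and $l\ge1$. The $p$-$h_1$-$\cdots$-$h_l$-$1$ *$r$-polynomial neural network* (NN) sends parameters $\theta=(A_0,\dots,A_l)$ to the function
$$\mathcal N_\theta=A_l\circ\rho\circ\dots\circ\rho\circ A_0 .$$
Here $\rho$ raises each coordinate to the power $r$, the map $A_0$ is linear, and the other $A_i$ are affine. In a NN *without bias* they are all linear. Both kinds are allowed unless we say otherwise. The $h_i$ are the *widths*, and $\mathfrak w$ is the number of parameters. The output has degree
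$$n:=r^l\ \text{ in the input},\qquad D:=1+r+\dots+r^l\ \text{ in }\theta .$$

### 2.2. Training

A *training dataset* $\mathcal T$ is a list of $N$ samples $(x_i,y_i)\in\mathbb R^p\times\mathbb R$. Its *error function* is
$$err_{\mathcal T}(\theta)=\frac1N\sum_{i=1}^N(\mathcal N_\theta(x_i)-y_i)^2 .$$
The dataset is *representable* if $err_{\mathcal T}$ has a real zero.

**Definition 2.1.** Vectors $x_1,\dots,x_N\in\mathbb R^p$ are *$k$-independent* if any values at these vectors can be interpolated by a homogeneous polynomial of degree $k$.

Generic vectors are $k$-independent when $N\le\binom{k+p-1}{p-1}$.

### 2.3. Algebraic Setup

Let $P_j$ be the space of complex polynomials of degree at most $j$ in $z=(z_1,z_2)$, with $P_j=0$ for $j<0$. We write
$$J:=\dim P_D=\tfrac12(D+1)(D+2),\qquad M:=\dim P_{2D}=(D+1)(2D+1).$$
For a polynomial $f$, let $S(f):=\{f(z)\mid z\in\mathbb C^2,\ \nabla f(z)=0\}$.

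A *plane* is an affine map $\Pi\colon\mathbb C^2\to\mathbb C^{\mathfrak w}$. Planes form a vector space $\mathcal P\cong\mathbb C^{3\mathfrak w}$. The *cut loss landscape* is the graph of
$$f_{\mathcal T}=f_{\mathcal T,\Pi}:=err_{\mathcal T}\circ\Pi\in P_{2D},$$
and its set of *singular error values* is $S_{\mathcal T}:=S(f_{\mathcal T})$.

A property is *generic* if it holds on a non-empty Zariski open set. A property of generic planes holds almost surely for a real plane drawn from any density.

## 3. Recovering the Cut Loss Landscape

### 3.1. The Torelli Theorem

If $A$ is an invertible affine map of $\mathbb C^2$, then $S(f\circ A)=S(f)$. Generically there is no other ambiguity.

**Theorem 3.1** (Torelli theorem for critical values). *Let $d\ge6$ and let $f\in P_d$ be generic. If $g\in P_d$ is any polynomial with $S(g)=S(f)$, then $g=f\circ A$ for a unique invertible affine map $A$.*

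Cut loss landscapes of wide networks are generic enough for this to apply.

**Theorem 3.2.** *Suppose that all widths are at least $5J$ and that some four inputs of $\mathcal T$ are $n$-independent. For a generic plane, every $g\in P_{2D}$ with $S(g)=S_{\mathcal T}$ equals $f_{\mathcal T}\circ A$ for a unique invertible affine map $A$.*

*Remark 3.3.* If the plane and $g$ are real, then uniqueness forces $A$ to be real. Hence $S_{\mathcal T}$ determines the real cross-section, including its sub-level sets and spurious valleys.

### 3.2. Proof of Theorem 3.1 (sketch)

Perturbing $f$ by $\varepsilon u$ moves the critical value at a critical point $z^i$ by $\varepsilon u(z^i)$, to first order. The tangent space to the variety of all tuples of critical values is therefore obtained by evaluating $P_d$ at the critical points. This space depends only on the critical values.

Using the Euler–Jacobi formula, we derive from it the corresponding evaluation space for a degree at most 5. That degree is small enough to read off the positions of the critical points. The positions and the values together determine $f$.

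## 4. Recovering the Training Dataset

### 4.1. The Idea

By Theorem 3.2, the set $S_{\mathcal T}$ carries the $M$ coefficients of $f_{\mathcal T}$, less 6 for the affine group. A dataset has $N(p+1)$ coordinates. We show that comparing these two numbers gives the true threshold. The count alone does not even give finiteness, and uniqueness requires excluding degenerate competitors that may depend on the plane.

### 4.2. The Recovery Theorem

**Definition 4.1.** Two datasets are *equivalent* if they differ by a reordering and, when $r$ is even or the NN has no bias, by replacing some samples $(x,y)$ with $(-x,(-1)^ry)$.

Equivalent datasets have the same error function.

**Setup 4.2.** We assume that $p\ge4$, $n\ge32\sqrt p$, $N\ge4$, and that all widths are at least $82J$.

**Theorem 4.3** (Recovery theorem). *Assume Setup 4.2.*

1. *Let $N(p+1)<M-6$, and let $\mathcal T$ have $(n-25)$-independent inputs and arbitrary labels. For a generic plane, every dataset $\mathcal T'$ of $N$ samples with $S_{\mathcal T'}=S_{\mathcal T}$ is equivalent to $\mathcal T$.*
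2. *Let $N(p+1)>M-6$. For almost every real pair $(\mathcal T,\Pi)$, there is a real manifold of datasets through $\mathcal T$, of dimension at least $N(p+1)-M+6$, on which $S_{\mathcal T}$ is constant.*

In part 1, the exceptional planes depend on $\mathcal T$ but not on $\mathcal T'$. Generic inputs satisfy the hypothesis of part 1. Indeed, $D<2n$ and $n\ge64$ give
$$N<\tfrac85n^2\le\binom{n-22}{3}\le\binom{n-25+p-1}{p-1}.$$

*Example 4.4.* Take four inputs, six hidden layers and $r=2$. Then $D=127$ and $M=32640$, and $S_{\mathcal T}$ consists of $253^2$ complex numbers. Under Setup 4.2, they determine a generic dataset of 6526 samples, but not one of 6527 samples. Each additional hidden layer multiplies the threshold by about four.

Knowledge of the plane cannot be dropped.

**Proposition 4.5.** *Let all widths be at least $NJ$. Let $\mathcal T$ and $\mathcal T'$ have $N$ samples each, and let the inputs of $\mathcal T'$ be $n$-independent. For every real plane $\Pi$ there is a real plane $\Pi'$ with $f_{\mathcal T',\Pi'}=f_{\mathcal T,\Pi}$.*

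### 4.3. Two-input Case

With two inputs, the error function depends on few moments of the data, and all of them can be recovered.

**Theorem 4.6.** *Consider a NN without bias, with $p=2$, $n\ge12$ and all widths at least $5J$. Suppose that some four inputs of $\mathcal T$ are $n$-independent. For a generic plane, every dataset $\mathcal T'$, of any size, with $S_{\mathcal T'}=S_{\mathcal T}$ satisfies $err_{\mathcal T'}=err_{\mathcal T}$. In particular, the plane and $S_{\mathcal T}$ determine whether $\mathcal T$ is representable.*

### 4.4. Proof of Theorem 4.3 (sketch)

By Theorem 3.2, a competitor satisfies $f_{\mathcal T'}=f_{\mathcal T}\circ A$. We fix $(\mathcal T',A)$ and count the conditions that this equation imposes on the plane.

The leading part of the equation is governed by two quadratic forms, one for each dataset. If they are far from proportional, all $M$ conditions are independent. If they are nearly proportional, we obtain only about $M/4$ conditions. In that case, however, all but 48 inputs of $\mathcal T'$ are fixed up to signs and a common scale. In both cases there are more conditions than competitors have parameters.

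## 5. Related Work

The set $S_{\mathcal T}$ was introduced by Pollaci (2023), building on the visualizations of Li et al. (2018). The algebraic geometry of polynomial NNs and their critical points is studied in (Kileel et al., 2019; Arjevani et al., 2025; Marchetti et al., 2025). Proposition 4.5 is in the spirit of Czarnecki et al. (2019), who find arbitrary patterns on suitably chosen planes.

Training data have been recovered from other kinds of observations. Sannai (2018) recovers the inputs of a ReLU network, up to scalars, from its whole error function. Aggarwal et al. (2021) recover labels from chosen loss queries. Wang et al. (2022) recover linearly independent inputs from one gradient. Haim et al. (2022) use trained weights, and Shen et al. (2026) prove identifiability in that setting for polynomial activations. In our setting, the points at which the error is observed are unknown. We know of no earlier recovery result from critical values.

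In one variable, the map from a polynomial to its critical values is the Lyashko–Looijenga map (Looijenga, 1974). A related inverse problem for eigenvalues of tensors is studied by Galuppi et al. (2023). To our knowledge, Theorem 3.1 is new. Its strategy of recovering an object from a tangent space is the variational Torelli method of Carlson & Griffiths (1980) and Donagi (1983). Products and duals of evaluation spaces are used in a similar way to attack algebraic geometry codes (Couvreur et al., 2017). Lemma C.1 uses the classical anisotropy of a generic Pfister form (Lam, 2005).

## 6. Conclusions and Future Work

For wide polynomial networks, the singular error values determine the cut loss landscape. Together with the plane, they determine the dataset up to a sharp number of samples.

These are statements about exact complex values. We give no efficient algorithm and no bound on sensitivity to noise. Our widths are of order $D^2$ and hence exponential in the depth, as are the widths that exclude spurious valleys in (Pollaci, 2023). It would be interesting to know whether the threshold persists for narrow networks.

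One-input networks are not covered, because their cut loss landscapes are not generic polynomials. We also leave open the case $d=5$ of Theorem 3.1 and the boundary case $N(p+1)=M-6$ of Theorem 4.3.

## A. Proof of Theorem 3.1

Let $\mu:=(d-1)^2$ and $f_j:=\partial f/\partial z_j$. We call $f\in P_d$ *regular* if the homogenizations of $f_1,f_2$ to degree $d-1$ meet transversally in $\mu$ points, all in $\mathbb C^2$, at which $f$ takes distinct values. Regular polynomials form a Zariski open set. It is non-empty, since it contains $z_1^d-dz_1+c(z_2^d-dz_2)$ for generic $c$.

**Lemma A.1.** *A polynomial $g\in P_d$ with $\mu$ distinct critical values is regular.*

*Proof.* The polynomial $g$ is constant on each irreducible component of its critical locus. If the homogenized derivatives had a greatest common divisor of degree $e\ge1$, there would be at most $e+(d-1-e)^2<\mu$ components. So they are coprime, and Bézout's theorem gives the claim. □

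Let $f$ be regular, with ordered critical points $z^1,\dots,z^\mu$. Let $I_j$ and $C_j$ be the kernel and the image of the evaluation map
$$P_j\to\mathbb C^\mu,\qquad u\mapsto(u(z^i))_i .$$
Let $H\in(\mathbb C^*)^\mu$ be the vector of Hessian determinants of $f$ at these points. We multiply vectors coordinatewise, and the product of two subspaces is the span of the products of their elements. Thus $C_aC_b=C_{a+b}$. Orthogonal complements refer to the bilinear form $\sum_iu_iv_i$.

We use two classical facts about transversal intersections of plane curves (Griffiths & Harris, 1994, Chapter 5). Max Noether's theorem gives
$$I_j=P_{j-d+1}f_1+P_{j-d+1}f_2. \tag{1}$$
In particular, $\dim I_j$ is $0$ for $j\le d-2$, is $2$ for $j=d-1$, and is $6$ for $j=d$. The Euler–Jacobi formula states that $\sum_iu(z^i)/H_i=0$ for all $u\in P_{2d-5}$.

**Lemma A.2.** *For $0\le j\le2d-5$, we have $C_j^\perp=H^{-1}C_{2d-5-j}$.*

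*Proof.* The Euler–Jacobi formula gives the inclusion $\supseteq$. The complete intersection has Hilbert series $(1-t^{d-1})^2/(1-t)^3$. Hence $\dim C_j$ counts the pairs $(a,b)\in\{0,\dots,d-2\}^2$ with $a+b\le j$. The reflection $(a,b)\mapsto(d-2-a,d-2-b)$ shows that $\dim C_j+\dim C_{2d-5-j}=\mu$. □

Consider the following condition on $f$:

$(\ast)$ There is no $\xi\in\mathbb C^2\setminus\{0\}$ for which $\xi_1f_1+\xi_2f_2$ vanishes on a line.

For a given direction and line, such vanishing imposes $d$ independent linear conditions on $f$. Directions and lines depend on $3<d$ parameters, so $(\ast)$ is generic.

**Lemma A.3.** *Let $f,g$ be regular, with ordered critical points $z^i,\tilde z^i$ and evaluation spaces $C_j,\tilde C_j$. If $f$ satisfies $(\ast)$ and $C_d=\tilde C_d$, then there is an invertible affine map $B$ with $B(z^i)=\tilde z^i$ for all $i$.*

*Proof.* **Step 1: lowering the degree.** Let $m:=\min\{d-5,5\}$. By Lemma A.2,
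$$C_d^\perp=H^{-1}C_m\quad\text{if }d\le10,\qquad (C_d^\perp C_d^\perp)^\perp=HC_m\quad\text{if }d>10. \tag{2}$$
The same holds for $g$, so $C_m=w\tilde C_m$ for some $w\in(\mathbb C^*)^\mu$. Both evaluation maps are injective on $P_m$. Hence there is a linear automorphism $\tau$ of $P_m$ with
$$(\tau u)(z^i)=w_i\,u(\tilde z^i)\quad\text{for all }u\text{ and }i .$$
We also have
$$2\dim I_{2m}<\dim P_{m-1}. \tag{3}$$
Indeed, $I_{2m}=0$ unless $d=9,10,11$. In these cases, (3) reads $4<10$, $12<15$ and $4<15$.

**Step 2: a projective transformation.** For $u\in P_{m-1}$, put $a_0(u)=\tau(u)$ and $a_j(u)=\tau(z_ju)$ for $j=1,2$. Fix $j$. The bilinear expression
$$\Delta(u,u')=a_0(u)a_j(u')-a_j(u)a_0(u')$$
vanishes at every $z^i$, so it lies in $I_{2m}$. Given non-zero $u$ and $u'$, inequality (3) provides $u''\ne0$ with $\Delta(u,u'')=\Delta(u',u'')=0$. Since $a_0$ is injective, the rational function $a_j(u)/a_0(u)$ does not depend on $u\neq 0$.

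Write these two rational functions as $t_1/t_0$ and $t_2/t_0$, where $t_0$ is their least common denominator. Then $a_j(u)=b(u)t_j$ for $j=0,1,2$, where $b$ is an injective linear map from $P_{m-1}$ to the polynomials. Some $b(u)$ has degree at least $m-1$, so $t_0,t_1,t_2\in P_1$.

Now take $u=1$. Since $\tau(1),\tau(z_1),\tau(z_2)$ are linearly independent, $t_0,t_1,t_2$ form a basis of $P_1$. Since $\tau(1)(z^i)=w_i\ne0$, we have $t_0(z^i)\ne0$, and $B:=(t_1/t_0,t_2/t_0)$ sends $z^i$ to $\tilde z^i$.

**Step 3: the transformation is affine.** By Step 2, $\tilde C_d=t_0^{-d}C_d$. So multiplication by the vector $(t_0(z^i)^d)_i$ preserves $C_d$. This property passes to orthogonal complements and products. By (2), the multiplication therefore preserves $C_m\cong P_m$, on which it is diagonalizable.

Suppose that it is not a scalar there. Grouping eigenspaces gives $P_m=E_1\oplus E_2$, with $\dim E_1\ge\dim E_2>0$, such that elements of $E_1$ and $E_2$ have disjoint supports on the critical points. For $0\ne u\in E_2$, we get $uE_1\subseteq I_{2m}$. This contradicts (3). So the multiplication is a scalar, and since $1\in P_m$, the value $t_0(z^i)^d$ does not depend on $i$.

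If $t_0$ were not constant, the $\mu=d(d-2)+1$ critical points would lie on $d$ lines. One of these lines would contain at least $d-1$ of them. The restrictions of $f_1$ and $f_2$ to that line have degree at most $d-1$ and share $d-1$ roots, so they would be linearly dependent. This contradicts $(\ast)$. Hence $t_0$ is constant and $B$ is affine. □

*Proof of Theorem 3.1.* Let $X$ be the variety of regular polynomials with an ordering of their critical points. It is a finite étale cover of the regular locus. Define $v\colon X\to\mathbb C^\mu$ by $v=(f(z^i))_i$.

Since $\nabla f(z^i)=0$, the differential of $v$ sends $u\in P_d$ to $(u(z^i))_i$. Its image is $C_d$, which has dimension $\dim P_d-6$ at every point of $X$. So each component of $X$ dominates a variety of this dimension. It follows that $Y:=\overline{v(X)}$ has pure dimension $\dim P_d-6$, and that no component of $X$ maps into the singular locus of $Y$. Thus a generic $f$ is regular, satisfies $(\ast)$, and gives a smooth point of $Y$ under any ordering.

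Let $S(g)=S(f)$. By Lemma A.1, $g$ is regular. Order its critical points so that $g(\tilde z^i)=f(z^i)$. Both $C_d$ and $\tilde C_d$ lie in the tangent space of $Y$ at this common smooth point, and all three spaces have the same dimension. Hence $C_d=\tilde C_d$, and Lemma A.3 provides $B$.

The polynomial $g\circ B-f$ vanishes at every $z^i$, together with its gradient. By (1), it equals $u_1f_1+u_2f_2$ with $u_1,u_2\in P_1$. Its gradient at $z^i$ is the invertible Hessian matrix of $f$ applied to $(u_1(z^i),u_2(z^i))$. Therefore $u_1,u_2\in I_1=0$, and $g=f\circ B^{-1}$.

Finally, any invertible affine $A$ with $g=f\circ A$ sends $\tilde z^i$ to $z^i$, because the critical values are distinct. These points are not collinear, so $A$ is unique. □

## B. Proof of Theorem 3.2

Let $V$ be the space of complex forms of degree $n$ in $p$ variables. It is spanned by the *powers* $x\mapsto(\omega\cdot x)^n$. A dataset defines a quadratic form on $V$,
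$$Q_{\mathcal T}(\varphi):=\frac1N\sum_i\varphi(x_i)^2 .$$
Since the inputs are real, its rank is the largest number of $n$-independent inputs. Its values on powers determine the moments of degree $2n$ of the inputs, and hence determine $Q_{\mathcal T}$.

For a quadratic form $Q$ on $V$ and $F\in P_D\otimes V$, we write $Q(F)\in P_{2D}$ for the polynomial $z\mapsto Q(F(z))$.

Let $F_\Pi\in P_D\otimes V$ be the network function at $\Pi(z)$ with all biases set to zero. It is homogeneous of degree $D$ in $\Pi$. By induction on the layers, terms that contain a bias have lower degree. Thus
$$f_{\mathcal T,\Pi}=Q_{\mathcal T}(F_\Pi)+(\text{terms of degree}<2D\text{ in }\Pi). \tag{4}$$

**Lemma B.1.** *A quadratic form of rank at least $k$ on $V$ is non-degenerate on the span of some $k$ or $k+1$ linearly independent powers.*

*Proof.* Fix a basis of powers. Suppose that the form is non-degenerate on the span of some basis vectors, fewer than its rank. The Schur complement is then a non-zero symmetric matrix, so it has a non-zero principal minor of size 1 or 2. Add the corresponding basis vectors and repeat. □

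**Lemma B.2.** *Let $U\subseteq V$ be spanned by $s$ linearly independent powers, and let all widths be at least $sJ$. There is a linear subspace $L\subseteq\mathcal P$ such that $\Pi\mapsto F_\Pi$ is a finite surjective map $L\to P_D\otimes U$.*

*Proof.* Let the powers be $(\omega_a\cdot x)^n$. Choose real $t_1,\dots,t_J\in P_1$ whose $D$-th powers form a basis of $P_D$. For each pair $(a,j)$, reserve a chain consisting of one neuron in each hidden layer, with different chains disjoint.

Give this chain the input weights $c_{aj}t_j(z)\omega_a$, and set each of its $l$ later weights equal to $c_{aj}t_j(z)$. Set all other parameters to zero. The plane depends linearly on $(c_{aj})$, and
$$F_\Pi=\sum_{a,j}c_{aj}^D\,t_j(z)^D(\omega_a\cdot x)^n .$$
In these bases, the map raises each coordinate to the power $D$. □

*Proof of Theorem 3.2.* We have $\operatorname{rank}Q_{\mathcal T}\ge4$. By Lemmas B.1 and B.2, the image of $\Pi\mapsto Q_{\mathcal T}(F_\Pi)$ contains every sum of four squares of elements of $P_D$. A generic complex ternary form of degree $2D$ is a sum of four squares of forms of degree $D$ (Fröberg et al., 2012). So this map is dominant, and some $M\times M$ minor of its Jacobian is non-zero.

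By (4), that minor is the leading homogeneous part of the corresponding minor for $\Pi\mapsto f_{\mathcal T,\Pi}$. The latter map is therefore dominant too. Since $2D\ge6$, Theorem 3.1 applies for a generic plane. □

## C. Proofs of the Results in Section 4

Fix $\mathcal T$, and write $Q=Q_{\mathcal T}$, $Q'=Q_{\mathcal T'}$ and $A^*g=g\circ A$. For an invertible affine map $A$, let
$$c(\mathcal T',A):=\operatorname{codim}_{\mathcal P}\{\Pi\mid f_{\mathcal T',\Pi}=A^*f_{\mathcal T,\Pi}\},$$
where the empty set has infinite codimension. We use two principles repeatedly.

**Counting principle.** Suppose that a variety of dimension at most $b$ parametrizes algebraic systems of equations on $\mathcal P$. Then a generic plane solves none of the systems whose solution set has codimension greater than $b$. Indeed, the corresponding parameters form a constructible set, and the incidence set over it has dimension less than $\dim\mathcal P$.

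**Restriction principle.** Let $\Phi\colon P_D\otimes V\to P_{2D}$ be homogeneous of degree $e\ge1$. Let $\Psi(\Pi)$ equal $\Phi(F_\Pi)$ plus terms of degree less than $eD$. For $U$ as in Lemma B.2 and any linear subspace $K\subseteq P_D\otimes U$,
$$\operatorname{codim}_{\mathcal P}\Psi^{-1}(0)\ \ge\ \operatorname{codim}_K\big(K\cap\Phi^{-1}(0)\big). \tag{5}$$
To see this, note that the points at infinity of $\Psi^{-1}(0)$ satisfy $\Phi(F_\Pi)=0$. So the cone defined by this equation has dimension at least $\dim\Psi^{-1}(0)$. Restricting a cone to a linear subspace cannot increase its codimension, because every component contains the origin. We restrict to $L$, apply the finite surjective map of Lemma B.2, and restrict to $K$.

By (4), inequality (5) bounds $c(\mathcal T',A)$ when we take
$$\Phi(F)=Q'(F)-A^*Q(F).$$

### C.1. Codimension Estimates

**Lemma C.1.** *Let $q$ be a non-degenerate quadratic form on a 7-dimensional complex space $U_0$. There is a linear subspace $K\subseteq P_D\otimes U_0$ such that $F\mapsto q(F)$ is a finite surjective map $K\to P_{2D}$.*

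*Proof.* Choose coordinates in which $q=u_0^2+u_1u_2+u_3u_4+u_5u_6$. Let $K$ consist of the tuples
$$F=(g_0,\ g_1,\ z_1g_1,\ g_2,\ z_2g_2,\ z_1g_3,\ z_2g_3),\qquad g_0\in P_D,\quad g_1,g_2,g_3\in P_{D-1}.$$
Then $\dim K=J+\tfrac32D(D+1)=M$, and
$$q(F)=g_0^2+z_1g_1^2+z_2g_2^2+z_1z_2g_3^2 .$$
The lexicographic leading monomials of the non-zero summands have different exponent vectors modulo 2. So $q(F)=0$ only for $F=0$. A homogeneous map between spaces of equal dimension that vanishes only at the origin is finite and surjective. □

**Lemma C.2.** *If $A\ne\mathrm{id}$, every eigenspace $E$ of $A^*$ on $P_j$ has codimension at least $j(j+1)/4$.*

*Proof.* Choose $t\in P_1$ with $A^*t\ne t$. Since $A^*$ is multiplicative and invertible, a non-zero $g$ and $tg$ cannot both lie in $E$. So $t\,(E\cap P_{j-1})$ meets $E$ trivially, and
$$\operatorname{codim}E\ge\dim(E\cap P_{j-1})\ge\dim P_{j-1}-\operatorname{codim}E .\qquad\square$$

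**Lemma C.3.** *Let $Q\ne0$, and let all widths be at least $J$. If $A\ne\mathrm{id}$, then $c(\mathcal T',A)\ge D(D+1)/4$. If $Q'\ne Q$, then $c(\mathcal T',\mathrm{id})\ge J$.*

*Proof.* We apply (5) with $K=P_D\,\varphi$ for a power $\varphi$, so that
$$\Phi(g\varphi)=Q'(\varphi)g^2-Q(\varphi)(A^*g)^2 .$$
For the first claim, choose $\varphi$ with $Q(\varphi)\ne0$. The zeros satisfy $A^*g=\pm\sqrt{Q'(\varphi)/Q(\varphi)}\,g$, and Lemma C.2 applies. For the second, choose $\varphi$ with $Q'(\varphi)\ne Q(\varphi)$. The only zero is then $g=0$. □

**Lemma C.4.** *Let $\operatorname{rank}Q\ge55$, and let all widths be at least $82J$. For each $\mathcal T'$, at least one of the following holds:*

1. *$c(\mathcal T',A)\ge M$ for all $A$;*
2. *$\operatorname{rank}(Q'-\beta Q)\le24$ for some $\beta\ne0$, and $c(\mathcal T',A)\ge J$ for all $A\ne\mathrm{id}$.*

*Proof.* By Lemma B.1, $Q$ is non-degenerate on a space $U_1$ spanned by 55 or 56 independent powers. Recall that restricting a quadratic form to a subspace of codimension $e$ lowers its rank by at most $2e$.

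*Case 1: $\operatorname{rank}(Q'-\beta Q)\le24$ for some $\beta\in\mathbb C$.* The radical of $(Q'-\beta Q)|_{U_1}$ has codimension at most 24 in $U_1$. So $Q$ has rank at least $55-48=7$ on it. Choose a 7-dimensional subspace $U_0$ of this radical on which $Q$ is non-degenerate, and take $K$ from Lemma C.1.

On $K$ we have $\Phi(F)=(\beta-A^*)Q(F)$. By (5) and Lemma C.1, $c(\mathcal T',A)$ is at least the rank of $\beta-A^*$ on $P_{2D}$. If $\beta=0$, this rank is $M$, which gives alternative 1. If $\beta\ne0$ and $A\ne\mathrm{id}$, Lemma C.2 bounds it below by $D(2D+1)/2\ge J$, which gives alternative 2.

*Case 2: every $Q'-\beta Q$ has rank at least 25.* At most one of these forms has rank at most 24 on $U_1$, since two would force $\operatorname{rank}Q|_{U_1}\le48$. Applying Lemma B.1 to that form, if it exists, we enlarge $U_1$ by at most 26 powers. We obtain a space $U$, spanned by at most 82 powers, on which every $Q'-\beta Q$ has rank at least 25.

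We now choose $u_1,\dots,u_7\in U$, pairwise orthogonal for both forms, with $Q(u_i)=0$ and $Q'(u_i)\ne0$. Suppose that at most six have been chosen. Their common orthogonal space $W\subseteq U$ has codimension at most 12. Thus $Q|_W$ has rank at least 31 and is irreducible, while $Q'|_W$ is not a scalar multiple of $Q|_W$. So $Q'$ does not vanish identically on the quadric $\{Q=0\}\subseteq W$, which provides the next vector.

On $U_0=\operatorname{span}(u_1,\dots,u_7)$, the form $Q$ vanishes and $Q'$ is non-degenerate. There $\Phi(F)=Q'(F)$, so Lemma C.1 and (5) give alternative 1. □

### C.2. Nearly Proportional Forms

**Lemma C.5.** *Let the inputs of $\mathcal T$ be $(n-25)$-independent, with $n>25$. Then they are $n$-independent, and the following hold for datasets $\mathcal T'$ of $N$ samples.*

1. *If $N\ge48$, the datasets with $\operatorname{rank}(Q'-\beta Q)\le24$ for some $\beta\ne0$ lie in a subvariety of $\mathbb C^{N(p+1)}$ of dimension at most $N+48p+1$.*
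2. *If $Q'=Q$, then $x_i'=\pm x_i$ for all $i$ after a reordering.*

*Proof.* Take a $k$-independent family and a non-zero vector $u$ proportional to none of its members. Adding $u$ gives a $(k+1)$-independent family. To see this, multiply the interpolating forms by a linear form that vanishes at $u$ and at no other member. A linear relation among the evaluation functionals must then have coefficient zero at each old member, and hence also at $u$. Multiplying by a generic linear form shows likewise that $k$-independence implies $(k+1)$-independence.

The $x_i$ span distinct lines. Let $u_1,\dots,u_s$ represent the other lines spanned by non-zero inputs of $\mathcal T'$. Then
$$N(Q'-\beta Q)(\varphi)=\sum_{i=1}^N(\kappa_i-\beta)\varphi(x_i)^2+\sum_{j=1}^s\nu_j\varphi(u_j)^2 ,$$
where $\nu_j>0$, and $\kappa_i$ is the sum of $\lambda^{2n}$ over the inputs of $\mathcal T'$ of the form $\lambda x_i$.

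Suppose that this form has rank at most 24. If $s\ge25$, then $x_1,\dots,x_N,u_1,\dots,u_{25}$ are $n$-independent. On the real forms $\varphi$ that vanish at all $x_i$, the displayed expression is then positive semidefinite of rank at least 25, a contradiction. So $s\le24$, all $N+s$ vectors are $n$-independent, and
$$\operatorname{rank}(Q'-\beta Q)=s+\#\{i\mid\kappa_i\ne\beta\}.$$

If $\beta\ne0$, at least $N-24$ of the lines $\mathbb Rx_i$ have $\kappa_i=\beta$, and each of them contains a non-zero input of $\mathcal T'$. Since $\mathcal T'$ has only $N$ inputs, at most 24 of these lines contain more than one. So at least $N-48$ inputs of $\mathcal T'$ have the form $\pm\lambda x_i$, with a common $\lambda$ satisfying $\lambda^{2n}=\beta$. Up to finitely many choices, $\mathcal T'$ is specified by $\lambda$, by 48 further inputs and by $N$ labels. This proves part 1.

If $Q'=Q$, then $s=0$ and all $\kappa_i=1$. Each line then contains exactly one input of $\mathcal T'$, which proves part 2. □

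### C.3. Proof of Theorem 4.3

**Part 1.** By Lemma C.5, $\operatorname{rank}Q=N\ge4$. By Theorem 3.2, for a generic plane, $S_{\mathcal T'}=S_{\mathcal T}$ implies $f_{\mathcal T'}=A^*f_{\mathcal T}$ for some $A$. The pairs $(\mathcal T',A)$ lie in a variety of dimension $N(p+1)+6$. Note that $D^2>n^2\ge1024p$.

*Step 1: inputs up to sign.* We use the counting principle to exclude all pairs with $(Q',A)\ne(Q,\mathrm{id})$.

If $N\le54$, Lemma C.3 suffices, because
$$N(p+1)+6\le54p+60<256p<D(D+1)/4<J .$$

Let $N\ge55$. Pairs in alternative 1 of Lemma C.4 are excluded because $N(p+1)+6<M$. By Lemma C.5, pairs in alternative 2 lie in a variety of dimension at most $N+48p+7$. By Lemmas C.3 and C.4, those with $(Q',A)\ne(Q,\mathrm{id})$ have $c(\mathcal T',A)\ge J$. They too are excluded, since $p\ge4$ gives $N<M/5$, and so
$$J-N>J-\frac M5=\frac{(D+1)(D+8)}{10}>102p>48p+7 .$$

Thus $A=\mathrm{id}$ and $Q'=Q$. By Lemma C.5, we may assume that $x_i'=\pm x_i$ for all $i$.

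*Step 2: signs.* If $r$ is even or the NN has no bias, we replace $\mathcal T'$ by an equivalent dataset with $x_i'=x_i$.

Otherwise, suppose that $\Lambda:=\{i\mid x_i'=-x_i\}$ is non-empty, and put
$$G_\Lambda(\theta):=\sum_{i\in\Lambda}\big(\mathcal N_\theta(-x_i)^2-\mathcal N_\theta(x_i)^2\big).$$
Whatever the labels are, $f_{\mathcal T'}=f_{\mathcal T}$ forces $G_\Lambda\circ\Pi\in P_D$.

Set all biases except the output bias $b$ to zero, and write $\mathcal N_\theta=\varphi_\theta+b$. Since $n$ is odd, $G_\Lambda$ becomes $-4b\sum_{i\in\Lambda}\varphi_\theta(x_i)$. This is a non-zero polynomial of degree $D+1$, because the inputs are $n$-independent and every power occurs as some $\varphi_\theta$. So $\deg G_\Lambda>D$, and the same holds for its restriction to a generic plane. There are finitely many sets $\Lambda$, so a generic plane excludes them all.

*Step 3: labels.* Now $x_i'=x_i$ for all $i$, and
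$$N(f_{\mathcal T'}-f_{\mathcal T})=-2\sum_i(y_i'-y_i)\,\mathcal N_{\Pi(z)}(x_i)+\sum_i(y_i'^2-y_i^2).$$
If $y'\ne y$, the linear functional $\varphi\mapsto\sum_i(y_i'-y_i)\varphi(x_i)$ is non-zero on some power $\varphi$. Apply (5) with $e=1$ and $K=P_D\,\varphi$. The planes on which the difference vanishes have codimension at least $J>N$. By the counting principle, $y'=y$ for a generic plane.

**Part 2.** By the proof of Theorem 3.2, $f_{\mathcal T,\Pi}$ is regular for a generic pair $(\mathcal T,\Pi)$. Send a regular real polynomial $f$ to the real coefficient vector of $\prod_{s\in S(f)}(t-s)$. This map is analytic, and it has rank $M-6$ by the proof of Theorem 3.1.

Its composition with $\mathcal T\mapsto f_{\mathcal T,\Pi}$ therefore has rank at most $M-6$. For almost every pair, this rank is locally constant in $\mathcal T$. The constant rank theorem gives the required manifold. □

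### C.4. Proof of Proposition 4.5

Since the $x_i'$ are $n$-independent, there are real $\omega_1,\dots,\omega_N$ for which the matrix $((\omega_a\cdot x_i')^n)_{a,i}$ is invertible. So there are real $g_a\in P_D$ with
$$\sum_ag_a(z)(\omega_a\cdot x_i')^n=\mathcal N_{\Pi(z)}(x_i)-y_i+y_i'\quad\text{for all }i .$$
Write $g_a=\sum_j\gamma_{aj}t_j^D$, with $t_j$ as in Lemma B.2. Take the chains of that lemma with $c_{aj}=1$, and multiply their output weights by $\gamma_{aj}$. On the resulting real plane $\Pi'$, the residuals of $\mathcal T'$ equal those of $\mathcal T$ on $\Pi$. □

### C.5. Proof of Theorem 4.6

Without bias, $\mathcal N_\theta\in V$. For a dataset $\mathcal T'$ of any size,
$$err_{\mathcal T'}(\theta)=Q'(\mathcal N_\theta)-2\lambda'(\mathcal N_\theta)+\gamma',$$
where $\lambda'\in V^*$ and $\gamma'$ is a constant. Let $\lambda,\gamma$ be the corresponding terms for $\mathcal T$.

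For $p=2$, the form $Q'$ depends linearly on $2n+1$ moments, and $\dim V^*=n+1$. So the tuples $(Q',\lambda',\gamma',A)$ lie in a variety of dimension $3n+9$. Since $D\ge n+1$ and $n\ge12$, we have $3n+9<D(D+1)/4<J$.

Theorem 3.2, Lemma C.3 and the counting principle show that, for a generic plane, $S_{\mathcal T'}=S_{\mathcal T}$ forces $f_{\mathcal T'}=f_{\mathcal T}$ and $Q'=Q$. If $\lambda'\ne\lambda$, then (5) gives codimension at least $J$, as in Step 3 above, so this case is excluded too. Finally, $f_{\mathcal T'}=f_{\mathcal T}$ gives $\gamma'=\gamma$. Hence $err_{\mathcal T'}=err_{\mathcal T}$. □
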